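# Degree Replaces Domain Size: Query Release under Arbitrary Blowfish Policy Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Blowfish policy uses a graph on a finite domain $\mathcal T$ to say which pairs of values must be indistinguishable. We ask how much accuracy such a policy buys when the only public constraint is the database size $n$. For every policy graph of maximum degree $\Delta$, we release any $k$ linear queries with values in $[0,1]$ under pure $\epsilon$-Blowfish privacy, with expected maximum error
$$O\Big(\sqrt{\ln(2\Delta)\ln(2k)/(\epsilon n)}\Big).$$
The domain size does not appear, and the queries need not be related to the graph. For $\epsilon\le1$, large $\epsilon n$ and $k\ge(\epsilon n)^2$, this rate, capped at 1, is optimal over worst-case workloads on every regular graph with at least $(\epsilon n)^2$ vertices and on every graph with $\Delta\ge(\epsilon n)^2$. The same mechanism answers all range queries in fixed dimension with error independent of the domain size. It also handles every workload of bounded VC dimension with a number of tuples that depends on the domain size only through $\log^*|\mathcal T|$. Our mechanisms are not claimed to be computationally efficient.

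## 1. Introduction

Differential privacy [2] hides every possible change to a tuple, and its cost grows with the number of values a tuple can take. For $k$ linear queries on a domain $\mathcal T$, the optimal error under pure differential privacy is of order $\sqrt{\ln|\mathcal T|\ln k/(\epsilon n)}$ when the domain and workload are large [7, 8]. Even a cumulative histogram cannot be released with error independent of $|\mathcal T|$, and this remains true under approximate differential privacy [10].

He, Machanavajjhala and Ding [1] introduced Blowfish privacy so that a publisher could protect fewer changes and obtain better answers. Their ordered mechanism shows what is possible: if only consecutive values must be indistinguishable, range queries have error independent of the domain size. That mechanism, like those of [3], relies on a match between the policy and the workload, so that a protected change affects few queries or few building blocks of queries. For an arbitrary workload, a single edge of the policy graph can affect all $k$ answers. The policy specific sensitivity is then no smaller than the usual one, and it is unclear whether the policy helps.

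We show that no match is needed. For every policy graph, the maximum degree takes the place of the domain size. Our results are as follows.

- We introduce the *likelihood tree mechanism*. It privately selects a distribution against which a smoothed copy of the database passes prescribed statistical tests, as if it were an independent sample of size $\epsilon n/(6\ln 2\Delta)$ (Theorem 4.1).
- We answer any $k$ linear queries with expected maximum error at most $\sqrt{27\ln(2\Delta)\ln(4k)/(\epsilon n)}$ (Theorem 5.1). Under the conditions in the abstract, we prove a matching lower bound for each graph separately (Theorem 5.2).
- For every graph and every ordering of the domain, we release all cumulative counts with error $O((\ln(2\Delta)+\ln^2(2+\epsilon n))/\epsilon)$, with constant probability. A similar bound holds for range queries in any fixed dimension (Theorem 6.2).
- For a workload of fixed VC dimension and a fixed target error, $\tilde O((\log^*|\mathcal T|)^3)\cdot\ln(2\Delta)/\epsilon$ tuples suffice (Theorem 7.2).

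**Organization:** Section 2 fixes notation. Section 3 builds a family of distributions adapted to the policy. Section 4 presents the mechanism and compares it with earlier work. Sections 5, 6 and 7 treat linear queries, range queries and VC classes, and Section 8 concludes. Two longer proofs are in the appendix.

## 2. Notation

A database is $D=(x_1,\dots,x_n)\in\mathcal T^n$, and $p_D$ is its empirical distribution. The policy graph $G$ is a simple undirected graph on $\mathcal T$ with maximum degree $\Delta\ge1$. It need not be connected. A *move* replaces one tuple by an adjacent value. Distributions are row vectors, functions are column vectors, and $\nu(f)=\sum_x\nu(x)f(x)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1 (Blowfish Privacy [1]).** A mechanism $M$ is *$(\epsilon,G)$-Blowfish private* if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]$ for every set $S$ and all $D,D'$ that differ by one move.

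This is the policy $(\mathcal T,G,\mathcal I_n)$ of [1]. The complete graph gives differential privacy, which implies Blowfish privacy for every $G$. Databases joined by $r$ moves have output probabilities within a factor $e^{\epsilon r}$. Privacy parameters add under sequential composition [1, Theorem 4.1].

**Definition 2.2 (Workload and Error).** A *linear query* is a function $q:\mathcal T\to[0,1]$, and its answer is $p_D(q)$. A *workload* $\mathcal Q$ is a set of linear queries. The *error* of answers $(a_q)$ is $\max_{q\in\mathcal Q}|a_q-p_D(q)|$. A synthetic distribution $\sigma$ gives the answers $a_q=\sigma(q)$.

Throughout, we write
$$m=\frac{\epsilon n}{6\ln(2\Delta)}.$$

## 3. Policy Driven Smoothing

We will score a candidate distribution by its log-likelihood. For a general distribution this score has unbounded sensitivity. In this section we construct a convex family on which the sensitivity is $O(\ln(2\Delta)/n)$, and which still represents every database exactly.

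### 3.1 Smooth Distributions

Let $W$ be the transition matrix of the simple random walk on $G$, where an isolated vertex stays in place. Define the stochastic matrix
$$K=\sum_{j\ge0}2^{-j-1}W^j=(2I-W)^{-1}.$$

**Definition 3.1 (Smooth Distribution).** Let $\mathcal C=\{\sigma K:\sigma\text{ is a distribution on }\mathcal T\}$. Let $\mathcal C_+$ be the set of members of $\mathcal C$ with full support. The *smoothed database* is $\mu_D=p_DK\in\mathcal C$.

The set $\mathcal C$ is compact and convex. Each $\rho\in\mathcal C$ determines the distribution $\sigma=\rho(2I-W)$ that it came from. For a query $q$, put $\tilde q=2q-Wq$, which takes values in $[-1,2]$.

**Lemma 3.1.** *Let $\rho=\sigma K\in\mathcal C$.*

1. *We have $\sigma\le2\rho$ pointwise, and $\rho(\tilde q)=\sigma(q)$ for every query $q$.*
2. *If $\rho\in\mathcal C_+$ and $D,D'$ differ by one move, then $|\mu_D(\ln\rho)-\mu_{D'}(\ln\rho)|\le3\ln(2\Delta)/n$.*

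*Proof.* Part 1 follows from $\rho=\frac12\sigma+\frac12\rho W$ and $K\tilde q=q$.

The first of these identities also gives $\rho(y)\ge\rho(x)/(2\Delta)$ for adjacent $x,y$. So $f=\ln\rho$ changes by at most $\lambda=\ln(2\Delta)$ along an edge. Hence $|W^jf-f|\le j\lambda$ pointwise, and
$$|Kf-f|\le\lambda\sum_{j\ge0}j2^{-j-1}=\lambda.$$
Thus $Kf$ changes by at most $3\lambda$ along an edge. Part 2 follows because $\mu_D(f)=\frac1n\sum_i(Kf)(x_i)$. ∎

### 3.2 Updates

A multiplicative update can leave $\mathcal C$. Projecting back in relative entropy does not reduce the likelihood of any smoothed database. This is Csiszár's projection inequality [11], and we include its short proof.

**Lemma 3.2.** *For every $\rho\in\mathcal C_+$ and $g:\mathcal T\to\mathbb R$, there is $\rho^g\in\mathcal C_+$ such that, for all $\mu\in\mathcal C$,*
$$\mu(\ln\rho^g)\ \ge\ \mu(\ln\rho)+\mu(g)-\ln\rho(e^g).$$

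*Proof.* Let $\nu(x)=\rho(x)e^{g(x)}/\rho(e^g)$, and let $\tau$ minimize $\mathrm{KL}(\tau\|\nu)$ over $\mathcal C$. Then $\tau$ has full support, since otherwise the derivative in the direction $\rho-\tau$ would be $-\infty$. For $\mu\in\mathcal C$, the derivative in the direction $\mu-\tau$ is nonnegative. This gives
$$\mu(\ln(\tau/\nu))\ge\tau(\ln(\tau/\nu))\ge0.$$
Take $\rho^g=\tau$. ∎

## 4. The Likelihood Tree Mechanism

**Definition 4.1 (Test System).** A *test system* assigns to each $\rho\in\mathcal C_+$ a finite list of pairs $(g,w)$, called the tests of $\rho$. Here $g:\mathcal T\to\mathbb R$, and the weights $w$ are positive with sum at most 1. The system does not depend on the database.

**Definition 4.2 (Likelihood Tree Mechanism).** A test system defines a rooted tree in which each node $\omega$ has a label $\rho_\omega\in\mathcal C_+$ and a weight $A_\omega$.

- The root has label $\mathrm{unif}\cdot K$ and weight 1, where $\mathrm{unif}$ is the uniform distribution on $\mathcal T$.
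- For each test $(g,w)$ of $\rho_\omega$, the node $\omega$ has a child with label $\rho_\omega^g$ and weight $A_\omega w/2$.

On input $D$, the mechanism selects a node of depth at most $h=\lceil m\log_2(2|\mathcal T|)\rceil$ with probability proportional to the score
$$Z_\omega(D)=A_\omega\exp\big(m\,\mu_D(\ln\rho_\omega)\big).$$
It outputs the label $\rho$ of that node and the synthetic distribution $\sigma=\rho(2I-W)$.

The depth of the tree grows with $|\mathcal T|$, but neither guarantee below pays for it. Privacy uses only the smoothness of each label. Accuracy comes from comparing each node with its own children.

**Theorem 4.1.** *For every test system, the mechanism is $(\epsilon,G)$-Blowfish private. For every database $D$, its output satisfies*
$$\mathbb E\sum_{(g,w)\text{ a test of }\rho}w\,\exp\Big(m\big[\mu_D(g)-\ln\rho(e^g)\big]\Big)\ \le\ 2.\tag{1}$$

*Proof.* The tree does not depend on $D$. By Lemma 3.1, one move changes each score by a factor of at most $\exp(3m\ln(2\Delta)/n)=e^{\epsilon/2}$. The same holds for the total score $Z$ of the nodes of depth at most $h$. This proves privacy.

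Now fix $D$. The weights at depth $j$ sum to at most $2^{-j}$, and $Z_\omega\le A_\omega$. So the total score at depth $h+1$ is at most $2^{-h-1}\le(2|\mathcal T|)^{-m}$. The root has score at least $(2|\mathcal T|)^{-m}$, because its label is at least $1/(2|\mathcal T|)$ everywhere. Therefore the nodes of depths $1,\dots,h+1$ have total score at most $Z$.

By Lemma 3.2, the child of $\omega$ for the test $(g,w)$ has score at least
$$Z_\omega\cdot\frac w2\exp\Big(m\big[\mu_D(g)-\ln\rho_\omega(e^g)\big]\Big).$$
Sum this over all $\omega$ of depth at most $h$ and all their tests, and divide by $Z$. ∎

To interpret (1), suppose that $\rho$ were fixed and $\mu_D$ were the empirical distribution of $m$ independent draws from $\rho$. Then each exponential would have mean exactly 1. The theorem gives the same weighted bound, up to a factor 2, for a worst-case database.

### 4.1 Two Kinds of Tests

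Our applications test the answers to queries and the number of tuples in rare sets.

For queries we use Hoeffding's lemma: if $f$ takes values in an interval of length 3, then $\ln\rho(e^{tf})\le t\rho(f)+9t^2/8$. Together with Lemma 3.1, it shows that for every query $q$ and every $t>0$,
$$\max_{g=\pm t\tilde q}\big[\mu_D(g)-\ln\rho(e^g)\big]\ \ge\ t\,|p_D(q)-\sigma(q)|-\tfrac98t^2.\tag{2}$$

**Corollary 4.2.** *Let $a,k\ge1$ and $0<\beta<1$. Suppose each $\rho\in\mathcal C_+$ is assigned a set $\mathcal F_\rho$ of at most $k$ queries and a family $\mathcal B_\rho$ of subsets of $\mathcal T$ such that*
$$\rho(B)\le m^{-2}\ \text{ for all }B\in\mathcal B_\rho,\qquad\sum_{B\in\mathcal B_\rho}\rho(B)^a\le\beta/11.$$
*Then there is a test system for which, on every $D$, both of the following hold with probability at least $1-\beta$:*

1. *$|p_D(q)-\sigma(q)|\le3\sqrt{\ln(8k/\beta)/m}$ for all $q\in\mathcal F_\rho$;*
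2. *$p_D(B)\le4a/m$ for all $B\in\mathcal B_\rho$.*

*Proof.* For $q\in\mathcal F_\rho$, use the tests $\pm t\tilde q$ with $t=\sqrt{\ln(8k/\beta)/m}$, each of weight $1/(4k)$. For nonempty $B\in\mathcal B_\rho$, use the test $\theta\mathbf 1_B$ with $\theta=\frac12\ln(1/\rho(B))>0$ and weight $(2e/\beta)\rho(B)^a$. The total weight is at most 1.

By (1) and Markov's inequality, with probability at least $1-\beta$ every test of $\rho$ satisfies
$$\mu_D(g)-\ln\rho(e^g)\le\frac1m\ln\frac2{w\beta}.$$
Part 1 now follows from (2).

For a set $B$, the right side equals $(2a\theta-1)/m$. Also $\ln\rho(e^g)\le\rho(B)e^\theta=\sqrt{\rho(B)}\le1/m$. Hence $\mu_D(B)\le2a/m$. Part 2 follows from $p_D\le2\mu_D$. ∎

### 4.2 Relation to Other Mechanisms

**Mechanisms for Blowfish policies.** The ordered and ordered hierarchical mechanisms of [1] treat range queries under distance thresholds on a line. Haney, Machanavajjhala and Ding [3] transfer results from differential privacy to Blowfish privacy. Their transfer is exact for matrix mechanisms on general graphs and for all mechanisms on trees. It yields a new domain indexed by the edges of $G$, so general query release bounds still pay for the size of the graph.

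**Per-attribute privacy.** Ghazi, Kumar, Manurangsi and Steinke [4] study the attribute graph on $\{0,1\}^d$. They obtain logarithmic dependence on $d$ for histograms, and gains for workloads whose queries read few attributes. For $w$-way marginals, under concentrated privacy, they bound an averaged form of the maximum error by $O(w^{3/4}\sqrt{\ln d/(\epsilon n)})$ and ask for a bound on the true maximum. Example 5.1 gives one under pure privacy, losing at most a factor $O(\sqrt{\ln d})$.

**Query release under differential privacy.** The small database mechanism [5] pays for the domain through its number of candidates. Private multiplicative weights [6] pays through its number of rounds. Fitzsimons [7] recently proved the square-root rate conjectured by Nikolov and Ullman, by sampling from an envelope of distributions on multiplicative weights transcripts. Zou [9] obtains the $n^{-1/2}$ dependence in polynomial time. All these bounds grow with $|\mathcal T|$. Our tree also consists of update sequences, but its score and analysis are different. On the complete graph, Theorem 5.1 recovers the rate of [7].

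**Ingredients.** Definition 4.2 is an exponential mechanism [12]. The use of a tempered likelihood of bounded sensitivity comes from private posterior sampling [13, 14]. Weighting candidates by description length comes from minimum complexity estimation [15]. Our contribution is to combine the invertible smoothing of Section 3 with a set of candidates in which every failed test leads to a better-scoring child.

## 5. Linear Queries

**Theorem 5.1.** *For every policy graph $G$, every $\epsilon>0$ and every workload of $k$ linear queries, there is an $(\epsilon,G)$-Blowfish private mechanism that outputs a distribution $\sigma$ such that, for every $D\in\mathcal T^n$,*
$$\mathbb E\max_{q\in\mathcal Q}|p_D(q)-\sigma(q)|\ \le\ \sqrt{\frac{27\ln(2\Delta)\ln(4k)}{\epsilon n}}.$$

*Proof.* Give every $\rho$ the tests $\pm t\tilde q$ for $q\in\mathcal Q$, each of weight $1/(2k)$. Let $X$ be the error of $\sigma$. By (1) and (2),
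$$\mathbb E\exp\big(m(tX-9t^2/8)\big)\le4k.$$
Jensen's inequality gives $\mathbb EX\le9t/8+\ln(4k)/(mt)$. The choice $t=\sqrt{8\ln(4k)/(9m)}$ gives $\mathbb EX\le\sqrt{9\ln(4k)/(2m)}$, which is the stated bound. ∎

**Example 5.1.** Consider the three relaxed policies of [1].

- *Attributes.* With $d$ binary attributes, $\Delta=d$. Any $k$ queries can be answered with expected error $\alpha$ from $O(\ln(2d)\ln(2k)/(\epsilon\alpha^2))$ tuples, even if every query reads every attribute. The corresponding bound under pure differential privacy has $d$ in place of $\ln(2d)$. For all $w$-way marginals, the expected maximum error is $O(\sqrt w\ln(2d)/\sqrt{\epsilon n})$.
- *Partitions.* The bound depends on the size of the largest part and not on the number of parts.
- *Distance thresholds.* On a $d$-dimensional integer grid with $L_1$ threshold $\theta\ge1$, we have $\Delta\le(2\theta+1)^d$, whatever the extent of the grid.

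The next theorem shows that the degree is the right parameter for worst-case workloads.

**Theorem 5.2.** *There are absolute constants $c,s_0>0$ with the following property. Let $\epsilon\le1$, $s=\epsilon n\ge s_0$ and $k\ge s^2$. Suppose that one of the following holds:*

- *(a) $\Delta\ge s^2$. In this case put $\Lambda=\Delta$.*
- *(b) $|\mathcal T|\ge s^2$ and $G$ has minimum degree $\Lambda\ge1$.*

*Then there is a workload of at most $k$ queries with values in $\{0,1\}$ on which every $(\epsilon,G)$-Blowfish private mechanism has, for some database, expected error at least*
$$c\min\Big\{1,\sqrt{\frac{\ln(2\Lambda)\ln k}{\epsilon n}}\Big\}.$$

*Proof.* See Appendix A. ∎

In this range of $\epsilon$, $n$ and $k$, the two theorems determine the optimal worst-case error up to a constant factor for every graph with $\Delta\ge s^2$, and for every regular graph with $|\mathcal T|\ge s^2$. For any other graph with $|\mathcal T|\ge s^2$ and no isolated vertex, they determine it up to a factor $O(\sqrt{\ln s})$.

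## 6. Cumulative Histograms and Range Queries

A cumulative histogram has $|\mathcal T|$ entries, so Theorem 5.1 would bring the domain size back through $\ln k$. We avoid this by letting the tests depend on $\rho$.

Let $\mathcal T\subseteq A_1\times\dots\times A_d$, where each attribute is totally ordered. The orders need not be related to $G$. A *range query* counts the tuples in a product of intervals. In this section, errors are measured in counts.

Given a set of *cut values* for an attribute, a *gap* is the set of $x\in\mathcal T$ whose value in that attribute lies strictly between two consecutive cuts, below the first cut, or above the last.

**Lemma 6.1 (Domain Compression).** *Let $0<\beta<1$ and $J=\lceil\max\{m^2,11d/\beta\}\rceil$. There is an $(\epsilon,G)$-Blowfish private mechanism that outputs at most $J$ cut values per attribute such that, with probability at least $1-\beta$, every gap contains at most $48\ln(2\Delta)/\epsilon$ tuples.*

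*Proof.* Fix $\rho\in\mathcal C_+$. For each attribute and each $j=1,\dots,J$, cut at the smallest value where the cumulative $\rho$-mass reaches $j/J$. Let $\mathcal B_\rho$ be the family of gaps. Each gap has mass at most $1/J\le m^{-2}$. The gaps of one attribute are disjoint, so
$$\sum_{B\in\mathcal B_\rho}\rho(B)^2\le d/J\le\beta/11.$$
Apply Corollary 4.2 with $a=2$ and output the cuts of the selected $\rho$. With probability at least $1-\beta$, each gap holds at most $8n/m=48\ln(2\Delta)/\epsilon$ tuples. ∎

**Theorem 6.2.** *Fix $d$. For every policy graph and every $0<\beta<1$, there is an $(\epsilon,G)$-Blowfish private mechanism that, with probability at least $1-\beta$, answers all range queries with error*
$$O\Big(\frac{\ln(2\Delta)+\ln^{(3d+1)/2}\big((2+\epsilon n)/\beta\big)}{\epsilon}\Big).$$
*The implied constant depends only on $d$.*

*Proof.* Run Lemma 6.1 with $\epsilon/2$ and $\beta/2$. The cuts and gaps divide each attribute into at most $2J+1$ pieces, and so divide $\mathcal T$ into a grid. Round each range inward to this grid. This loses only tuples in at most $2d$ gaps, which gives the first term.

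Answer the rounded ranges by the hierarchical method [16]. Put a binary tree with $H=O(\ln J)$ levels on the pieces of each attribute. Add independent Laplace noise of scale $b=4H^d/\epsilon$ to the count of every product of $d$ tree nodes. A tuple contributes to at most $H^d$ of these counts. So for fixed cuts this step is $\epsilon/2$-differentially private, and sequential composition gives the privacy claim.

Each rounded range is a disjoint union of at most $N=(2H)^d$ such products. Its total noise $Y$ satisfies $\mathbb Ee^{tY}\le e^{2Nb^2t^2}$ for $|t|\le1/(2b)$. Hence $|Y|\le Cb(\sqrt{Nz}+z)$ with probability at least $1-2e^{-z}$. There are at most $(2J+1)^{2d}$ rounded ranges, and $J\ge1/\beta$. So $z=O(\ln J)$ suffices for a union bound with failure probability $\beta/2$. This gives the second term. ∎

For $d=1$, Theorem 6.2 releases the cumulative histogram. On the line graph, the ordered mechanism [1] is more accurate. On the complete graph, a bound of this form is due to Dwork, Naor, Reingold and Rothblum [17], who also compress the domain first.

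The term $\ln\Delta/\epsilon$ is needed on every graph of large degree, by a standard packing argument. Start with all tuples at a vertex of degree $\Delta$, and move $r\le n$ of them to one neighbor. Any two of the $\Delta$ resulting cumulative histograms differ by at least $r/2$ in some entry. So error below $r/4$ with probability $2/3$ requires $\frac23\Delta e^{-\epsilon r}\le1$.

## 7. Workloads of Bounded VC Dimension

We now consider arbitrary workloads of $\{0,1\}$-valued queries with VC dimension at most $v$, where $v\ge1$. We use four classical facts about such a workload.

- *Sauer's lemma* (see [18]). It has at most $(t+1)^v$ traces on any $t$ points, and at most $(et/v)^v$ if $t\ge v$.
- *Packing* [19]. Let $0<\eta\le1$. Under any distribution, a set of its queries that pairwise disagree with probability more than $\eta$ has size at most $e(v+1)(2e/\eta)^v\le(30/\eta)^v$.
- *Nets* [18]. Let $0<\eta\le1/2$. With probability at least $1/2$, an independent sample of size at least $Cv\ln(1/\eta)/\eta$ meets every query set of probability more than $\eta$.
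- *Duality* [20]. The dual VC dimension, obtained by exchanging points and queries, is less than $2^{v+1}$.

**Theorem 7.1.** *Let $m\ge2$ and $0<\beta\le1/2$. For every policy graph and every workload of VC dimension at most $v$, there is an $(\epsilon,G)$-Blowfish private mechanism whose error is, with probability at least $1-\beta$,*
$$O\Big(\sqrt{\frac{v\ln(m/\beta)}m}+\frac{v\ln\ln(3|\mathcal T|)}m\Big).$$

*Proof.* Put $\eta_0=\beta/(60m^2)$ and $\eta_{j+1}=\eta_j^2$. Let $L=O(\ln\ln(3|\mathcal T|))$ be the first index with $\eta_L<1/(2|\mathcal T|)$.

Given $\rho$, measure disagreement under $(\rho+\mathrm{unif})/2$. Let $\mathcal N_j$ be a maximal subset of $\mathcal Q$ with pairwise disagreement more than $\eta_j$. Then $\mathcal N_L=\mathcal Q$. For $j<L$, each member of $\mathcal N_{j+1}$ has a parent in $\mathcal N_j$ from which it differs on a set $B$ with $\rho(B)\le2\eta_j\le m^{-2}$.

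Let $\mathcal B_\rho$ consist of these sets, and let $\mathcal F_\rho=\mathcal N_0$. By the packing bound, $|\mathcal F_\rho|\le(30/\eta_0)^v$ and
$$\sum_{B\in\mathcal B_\rho}\rho(B)^{4v}\le\sum_j(30/\eta_j^2)^v(2\eta_j)^{4v}=\sum_j(480\eta_j^2)^v\le\beta/11.$$

Apply Corollary 4.2 with $a=4v$. Follow the parents from any $q\in\mathcal Q$ down to $\mathcal N_0$. The step into $\mathcal N_j$ changes the answer under $p_D$ by at most $16v/m$. It changes the answer under $\sigma\le2\rho$ by at most $4\eta_j$. The error on $q$ therefore exceeds the error on $\mathcal N_0$ by at most $16vL/m+8\eta_0$. Part 1 of the corollary bounds the error on $\mathcal N_0$. ∎

Running the mechanism on sequences of tuples reduces the dependence on the domain much further, at the price of involving the dual dimension. Let $\log^*N$ be the number of applications of $\log_2$ needed to bring $N$ to at most 1.

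**Theorem 7.2.** *Let $\mathcal Q$ have VC dimension and dual VC dimension at most $u$, where $u\ge2$. Let $R=\log^*|\mathcal T|$ and $0<\alpha\le1/2$. For every policy graph, if*
$$n\ \ge\ C\,\frac{(uR)^3\ln^2(uR/\alpha)\,\ln(2\Delta)}{\epsilon\alpha^2},$$
*then some $(\epsilon,G)$-Blowfish private mechanism has error at most $\alpha$ with probability at least $0.9$ on every database.*

*Proof.* See Appendix B. ∎

By duality, one may always take $u=2^{v+1}$.

## 8. Conclusions

For Blowfish policies without constraints, the cost of releasing an arbitrary finite workload is bounded in terms of the degree of the policy graph, with no dependence on the domain size. The rate is optimal under the conditions of Theorem 5.2. Independence from the domain size, which [1] obtained for range queries on a line, holds for range queries in fixed dimension under every policy of bounded degree.

Three questions remain open. The likelihood tree is very large, and we do not know whether its guarantees can be achieved in time polynomial in $|\mathcal T|$, $k$ and $n$. We have not removed the factor $\log^*|\mathcal T|$ for general VC classes. Finally, under constraints whose neighboring databases are joined by at most $r$ moves, our upper bounds hold with $\epsilon/r$ in place of $\epsilon$, but we do not know when this is optimal.

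## References

[1] X. He, A. Machanavajjhala, B. Ding. Blowfish privacy: tuning privacy-utility trade-offs using policies. SIGMOD, 2014.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] S. Haney, A. Machanavajjhala, B. Ding. Design of policy-aware differentially private algorithms. arXiv:1404.3722.

[4] B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.

[5] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. J. ACM, 2013.

[6] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[7] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

[8] M. Hardt. A study of privacy and fairness in sensitive data analysis. PhD thesis, Princeton, 2011.

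[9] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

[10] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

[11] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.

[12] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[13] C. Dimitrakakis, B. Nelson, A. Mitrokotsa, B. Rubinstein. Robust and private Bayesian inference. ALT, 2014.

[14] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[15] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.

[16] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. PVLDB, 2010.

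[17] C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT, 2015.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. J. ACM, 1989.

[19] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[20] P. Assouad. Densité et dimension. Ann. Inst. Fourier, 1983.

[21] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom., 1989.

## Appendix

## A. Proof of Theorem 5.2

We adapt the use of random queries in lower bounds for differential privacy [8] to disjoint subsets of neighborhoods in $G$. Set
$$L=\max\big\{2,\lfloor\min\{\Lambda^{1/4},e^s\}\rfloor\big\},\qquad r=\max\Big\{1,\Big\lfloor\frac{\ln L}{4\epsilon}\Big\rfloor\Big\},\qquad p=\lfloor n/r\rfloor.$$
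Then $\ln L/(8\epsilon)\le r\le n$. Consequently
$$pr\ge n/2,\qquad p\ln L\le8s,\qquad\ln L\ge c\min\{\ln(2\Lambda),s\}.\tag{3}$$

**Step 1: The databases.** We find disjoint sets $S_1,\dots,S_p$ of size $L$, each contained in the closed neighborhood of a vertex. By (3), $pL\le24s\Lambda^{1/4}$.

In case (a), $pL\le24\Delta^{3/4}\le\Delta$ for large $s_0$, so one neighborhood holds all the sets.

In case (b), $pL\le24|\mathcal T|^{3/4}<|\mathcal T|/2$, and we choose the sets greedily. At each stage more than half of the vertices are unused, and each lies in at least $\Lambda+1$ closed neighborhoods. So some closed neighborhood contains more than $(\Lambda+1)/2$ unused vertices. This number is at least 2 and at least $\Lambda^{1/4}$, and hence at least $L$.

For $z\in\prod_jS_j$, let $D_z$ contain $r$ copies of each $z_j$, with the other $n-pr$ tuples fixed. Changing one coordinate of $z$ takes at most $2r$ moves.

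**Step 2: Privacy prevents recovery.** Let $z$ be uniform, and let $\hat z$ be computed from the output of a private mechanism on $D_z$. Fix $j$ and all coordinates of $z$ other than $z_j$. For distinct $y,y'\in S_j$,
$$\Pr[\hat z_j=y\mid z_j=y]\le e^{2\epsilon r}\Pr[\hat z_j=y\mid z_j=y'].$$
Sum over these ordered pairs. The probability $\phi$ that $\hat z_j=z_j$ then satisfies
$$\frac\phi{1-\phi}\le\frac{e^{2\epsilon r}}{L-1}\le\frac{\max\{e^2,\sqrt L\}}{L-1}\le e^2,$$
so $\phi<0.9$. The expected Hamming distance between $z$ and $\hat z$ is therefore at least $p/10$. Since this distance is at most $p$, it is at least $p/20$ with probability at least $1/20$.

**Step 3: Random queries separate distant databases.** Let $z,z'$ have Hamming distance $d\ge p/20$, and let $q:\mathcal T\to\{0,1\}$ be uniformly random. Then $p_{D_z}(q)-p_{D_{z'}}(q)$ is $r/(2n)$ times a sum of $2d$ independent signs.

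Split the signs into $t=\min\{2d,\lfloor(\ln k)/10\rfloor\}\ge1$ blocks, each of size at least $d/t$. A sum of $b$ signs has fourth moment at most $3b^2$. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt b/2$ with probability at least $3/32$. So with probability at least $(3/32)^t\ge k^{-1/4}$,
$$p_{D_z}(q)-p_{D_{z'}}(q)\ \ge\ \frac r{2n}\cdot\frac{\sqrt{td}}2\ \ge\ \frac{\sqrt{td}}{8p}\ \ge\ 2\alpha,$$
where $\alpha=c\min\{1,\sqrt{(\ln k)/p}\}$.

Draw $k$ independent queries. They all fail to separate a given pair with probability at most $e^{-k^{3/4}}\le e^{-s^{3/2}}$. There are at most $L^{2p}\le e^{16s}$ pairs. So for large $s_0$, some workload separates every pair at distance at least $p/20$ by at least $2\alpha$.

**Step 4: Conclusion.** Fix this workload. Choose $\hat z$ so that the answers on $D_{\hat z}$ are closest to the mechanism's output in the maximum norm. If the error is less than $\alpha$, then $z$ and $\hat z$ are at distance less than $p/20$. By Step 2, the expected error is at least $\alpha/20$ for some $z$. By (3), $\alpha$ has the required order. ∎

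## B. Proof of Theorem 7.2

We privately replace the domain by an exponentially smaller one, and repeat this $R$ times. Throughout, $\mathcal Q$ has VC dimension and dual VC dimension at most $u$. A query *cuts* a pair of points if it takes different values on them.

The first lemma does not involve privacy. Its proof is the reweighting argument of Chazelle and Welzl [21].

**Lemma B.1.** *For every distribution $\nu$ on $\mathcal T$ and every $M\ge2$, there is a map $\pi:\mathcal T\to\mathcal T$ with at most $(CuM)^u$ values such that $\nu\{x:q(\pi x)\ne q(x)\}\le1/M$ for all $q\in\mathcal Q$.*

*Proof.* Start with every point as its own representative, carrying its $\nu$-mass. A merge moves everything carried by one representative to another. Phase $j$ reduces the number of representatives from at most $2^{j+1}$ to $2^j$. We run the phases in decreasing order of $j$, down to some $j_0\ge1$.

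At the start of phase $j$, give weight 1 to each trace of $\mathcal Q$ on the representatives. There are at most $2^{u(j+2)}$ traces. While more than $2^j$ representatives remain, more than $2^{j-1}$ of them carry mass at most $2^{1-j}$. By the packing bound for the dual system, some two of these are cut by at most a fraction $\eta=30\cdot2^{-(j-1)/u}$ of the total weight. Merge these two, and double the weight of every trace that cuts them.

The phase has at most $2^j$ merges, so the final total weight is at most $2^{u(j+2)}(1+\eta)^{2^j}$. Each query therefore cuts at most $u(j+2)+2^{j+1}\eta$ of the merged pairs. Those merges move mass at most $2u(j+2)2^{-j}+4\eta$. Summed over $j\ge j_0$, this is at most $Cu2^{-j_0/u}$.

Let $j_0$ be the least positive integer for which this is at most $1/M$, and let $\pi x$ be the final representative of $x$. If $q(\pi x)\ne q(x)$, then $x$ was moved across a pair cut by $q$. ∎

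**Lemma B.2.** *Suppose the points of $\mathcal T$ fall into at most $N$ classes, where $N\ge2$, and every query is constant on each class. Let $0<\gamma\le1/10$, $b=\lceil Cu\ln(1/\gamma)/\gamma\rceil$ and $m_0=112u/\gamma$. Suppose that*
$$\epsilon n\ge6bm_0\ln(2b\Delta).$$
*Then there is an $(\epsilon,G)$-Blowfish private mechanism that outputs a map $\pi:\mathcal T\to\mathcal T$ with at most $(b\log_2(2N))^{Cu^2}$ values such that, with probability at least $1-\gamma$,*
$$p_D\{x:q(\pi x)\ne q(x)\}\le\gamma\quad\text{for all }q\in\mathcal Q.$$

*Proof.* **The database of sequences.** Decrease $\epsilon$ until the hypothesis holds with equality. From $D$, form the database of all $n^b$ sequences $(x_{i_1},\dots,x_{i_b})$. Its empirical distribution is $p_D^{\otimes b}$.

On $\mathcal T^b$, use the graph in which one coordinate moves along an edge of $G$. Its maximum degree is $b\Delta$. One move in $D$ amounts to $bn^{b-1}$ moves in the new database. So running the likelihood tree mechanism on the new database with parameter $\epsilon/(bn^{b-1})$ is $(\epsilon,G)$-Blowfish private, and its parameter $m$ equals $m_0$.

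**Links.** Put
$$L=\lceil\log_2N\rceil,\qquad H=(b(L+1)+1)^u,\qquad M=(CHm_0^2/\gamma)^2,\qquad M_\ell=2^\ell M.$$
Given a smooth distribution $\rho$ on $\mathcal T^b$, let $\nu$ be its first marginal. For $0\le\ell<L$, let $\pi_\ell$ be the map of Lemma B.1 for $\nu$ and $M_\ell$. Let $\pi_L$ send each point to a fixed member of its class. Each $\pi_\ell$ has at most $M_\ell^{2u}$ values.

For $\ell<L$, call $z_\ell(x)=(\pi_\ell x,\pi_{\ell+1}x)$ the *level-$\ell$ link* of $x$. There are at most $M_\ell^{6u}$ links of level $\ell$. For $x\sim\nu$, any fixed query cuts $z_\ell(x)$ with probability at most $2/M_\ell$.

**Rare sets.** For $y\in\mathcal T^b$, fix a list $\mathcal Q(y)\subseteq\mathcal Q$ with one query for each trace on the points $\pi_\ell y_i$, where $0\le\ell\le L$ and $1\le i\le b$. By Sauer's lemma, $|\mathcal Q(y)|\le H$. For a link $z$, let
$$E_z=\{y\in\mathcal T^b:\text{some query in }\mathcal Q(y)\text{ cuts }z\}.$$
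Exchanging the expectations over independent $x\sim\nu$ and $y\sim\rho$ gives
$$\mathbb E_{x\sim\nu}\,\rho(E_{z_\ell(x)})\le2H/M_\ell.$$
Call a level-$\ell$ link $z$ *rare* if $\rho(E_z)\le M_\ell^{-1/2}$. Let $X$ be the set of points having a link that is not rare. By Markov's inequality,
$$\nu(X)\le\sum_\ell2HM_\ell^{-1/2}\le7H/\sqrt M.$$

Let $\mathcal B_\rho$ consist of $X\times\mathcal T^{b-1}$ and the sets $E_z$ for rare links $z$. By the choice of $M$, each has $\rho$-mass at most $m_0^{-2}$, and
$$\sum_{B\in\mathcal B_\rho}\rho(B)^{14u}\le\frac{7H}{\sqrt M}+\sum_\ell M_\ell^{6u}M_\ell^{-7u}\le\frac\gamma{11}.$$
Apply Corollary 4.2 with $a=14u$, and output the map $\pi_0$ of the selected $\rho$. It has at most $M^{2u}\le(b\log_2(2N))^{Cu^2}$ values. With probability at least $1-\gamma$,
$$p_D(X)\le\gamma/2,\qquad p_D^{\otimes b}(E_z)\le\gamma/2\quad\text{for every rare link }z.\tag{4}$$

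**Accuracy.** Fix an outcome $\rho$ satisfying (4). Suppose that some $q\in\mathcal Q$ has $p_D\{x:q(\pi_0x)\ne q(x)\}>\gamma$. Then
$$Y=\{x\notin X:q(\pi_0x)\ne q(x)\}$$
has $p_D(Y)>\gamma/2$. Since $q(\pi_Lx)=q(x)$, each $x\in Y$ has a link $z(x)$ cut by $q$. This link is rare because $x\notin X$.

For $q'\in\mathcal Q$, let $Y_{q'}=\{x\in Y:q'\text{ does not cut }z(x)\}$. On $t\ge u$ points these sets have at most $(2et/u)^u$ traces, so their VC dimension is $O(u)$. Draw $y\sim p_D^{\otimes b}$. By the net theorem, with probability at least $1/2$ the coordinates of $y$ meet every $Y_{q'}$ of $p_D$-mass more than $\gamma/4$.

Some $q'\in\mathcal Q(y)$ agrees with $q$ on all the points $\pi_\ell y_i$. For this $q'$, no coordinate of $y$ lies in $Y_{q'}$. So with probability at least $1/2$ we have $p_D(Y_{q'})\le\gamma/4$. In that event, $y\in E_{z(x)}$ for at least half of the points $x\in Y$, weighted by $p_D$.

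By averaging, some $x\in Y$ has $p_D^{\otimes b}(E_{z(x)})\ge1/4$. This contradicts (4). ∎

*Proof of Theorem 7.2.* Apply Lemma B.2 $R$ times, each time with privacy parameter $\epsilon/(2R)$ and $\gamma=\alpha/(10R)$. The assumption on $n$ implies the hypothesis of the lemma. After each round, replace every query $q$ by $q\circ\pi$. This increases neither VC dimension. The new queries are constant on each fiber of $\pi$.

With probability at least $1-R\gamma\ge0.95$, the $R$ replacements together change every answer by at most $\alpha/10$.

Let $N_i$ be the bound on the number of classes after $i$ rounds, with $N_0=|\mathcal T|$. For some $F=Cu^2$,
$$\log_2(2N_{i+1})\le F\log_2\big(b\log_2(2N_i)\big).$$
So $t_i=\log_2(2N_i)/(2F)$ satisfies $t_0\le|\mathcal T|$ and $t_{i+1}\le\log_2\max\{t_i,2Fb\}$. By the definition of $R$, it follows that $t_R\le\log_2(2Fb)$.

By Sauer's lemma, the final workload has $k\le(N_R+1)^u$ distinct queries, so $\ln k=O(u^3\ln(uR/\alpha))$. Answer it by Theorem 5.1 with parameter $\epsilon/2$. By the assumption on $n$, the expected error of this step is at most $\alpha/100$. It therefore exceeds $\alpha/2$ with probability at most $0.02$.

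The total error is at most $\alpha$ with probability at least $0.9$. Sequential composition gives $(\epsilon,G)$-Blowfish privacy. ∎
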